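# When Subspaces Are Exactly the Easiest Gaussian Classes: Finite-SNR Limits in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Subspaces drawn from a Grassmann manifold attain the high-SNR growth rate of the classification capacity of zero-mean Gaussian mixtures. We ask when they attain the capacity itself at a fixed SNR. The classifier sees $T$ samples of $M$ linear measurements each, taken by a sensing matrix of operator norm at most one. We let $M/T\to c>1$ and normalize the capacity by $T^2$. For $c\ge33$, we prove that equal-power subspace classes attain the limiting capacity at every SNR, and that no other limiting spectrum does. The same holds for $c\ge9$ when the SNR per measurement is at least $27$, and for every $c\ge2$ above a finite SNR threshold. The ratio $2$ is sharp: for $1<c<2$, these classes are strictly suboptimal at all sufficiently large SNRs. Equivalently, these are conditions for unitary space-time modulation to attain the capacity of large non-coherent multiple-antenna channels.

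## I. INTRODUCTION

Gaussian mixture models describe a class of high-dimensional signals by a covariance matrix. Nokleby, Calderbank, and Rodrigues [1], [2] asked how many such classes can be told apart from noisy linear measurements, and which are easiest to tell apart. Through a duality with non-coherent multiple-input multiple-output (MIMO) channels, they showed that subspaces achieve the best growth rate as the SNR tends to infinity.

A growth rate does not single out subspaces, since many other spectra share it, and it says nothing about a fixed noise level. The corresponding communications question goes back to Marzetta and Hochwald [3]. They proved that optimal inputs can be taken isotropic, but left their singular values undetermined. Making the nonzero singular values equal gives unitary space-time modulation (USTM) [4].

In our notation, consider $N\le\min\{T,M/2\}$ transmit antennas. Zheng and Tse [5] showed that the loss of USTM vanishes as the SNR tends to infinity if $M\ge N+T$. Yang, Durisi, and Riegler [6] showed that it does not vanish otherwise. At finite SNR, the rate of USTM can be evaluated [7], and large-system lower bounds have been obtained by the replica method [8]. These results do not identify the optimal input at a fixed SNR.

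We study the limit $M,T\to\infty$ with $M/T\to c>1$ and a fixed SNR $\rho$ per measurement. The sensing matrix has operator norm at most one, and the rank of a class is unrestricted. The capacity is then of order $T^2$. Our main contribution is to show that the unique spectrum attaining its normalized limit is that of an equal-power subspace whenever

- $c\ge33$, for every $\rho>0$;
- $c\ge9$ and $\rho\ge27$ (about $14.3$ dB); or
- $c\ge2$ and $\rho$ exceeds a finite threshold depending on $c$.

In these regimes the capacity is an explicit maximum over one number, the subspace dimension. Almost every class of any capacity-achieving problem must have asymptotically this spectrum. For $1<c<2$ and large $\rho$, we show that the conclusion fails.

We first express the capacity through a logarithmic energy. Such expressions for mutual information appear in matrix denoising [9], [10], and we use the large deviation principle of Hiai and Petz [11]. We then use a Kuhn–Tucker condition, in the tradition of Smith [12]. The central step is a set of curvature inequalities for the marginal value of an eigenvalue. They hold for every spectrum, and they force all eigenvalues above the noise floor to coincide.

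Section II gives the model. Section III reduces batch and one-shot classification to an optimization over spectra. Section IV solves it in the regimes above, and Section V concludes.

## II. SYSTEM MODEL

### A. Signal Model

The classifier observes
$$Y=\sqrt{\mathrm{SNR}}\,\Phi UH+Z\in\mathbb C^{M\times T},$$
where $\Phi\in\mathbb C^{M\times N}$, $M\le N$, and $H$ and $Z$ have i.i.d. $\mathcal{CN}(0,1)$ entries. The class is described by $U\in\mathbb C^{N\times N}$ with $\|U\|_F^2\le N$. We constrain $\|\Phi\|\le1$ in operator norm, as in [2]; the Frobenius norm is used in [1].

Put $\rho=N\,\mathrm{SNR}/M$. The columns of $Y$ are i.i.d. $\mathcal{CN}(0,\Sigma)$, with
$$\Sigma\succeq \mathbf I,\qquad \operatorname{tr}\Sigma\le M(1+\rho).\tag{1}$$
The choice $\Phi=[\mathbf I\ 0]$ realizes every such $\Sigma$, so we identify classes with these matrices. Throughout, $M/T\to c>1$, $n=c-1$, and logarithms are natural.

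**Definition 1:** The *spectrum* of a class with eigenvalues $x_1,\dots,x_M$ is $\Lambda_\Sigma=\frac cM\sum_j\delta_{x_j}$. It belongs to the convex, weakly compact set $\mathcal M_\rho$ of measures on $[1,\infty)$ with mass $c$ and $\int x\,d\Lambda\le c(1+\rho)$. A spectrum is *Grassmannian* if it has the form $(c-k)\delta_1+k\delta_a$.

A Grassmannian spectrum describes a signal spread evenly over a subspace of dimension about $kT$.

### B. Duality with Non-coherent MIMO Communication

As observed in [1], $Y^H$ is the output of a non-coherent Rayleigh block-fading channel with coherence time $M$ and $T$ receive antennas. Its SNR per receive antenna is $\rho$. Isotropic classes with a Grassmannian spectrum correspond to USTM on about $kT$ transmit antennas.

### C. The Spectrum of the Samples

Let $\nu_Y$ be the empirical eigenvalue distribution of $Y^HY/T$. For $g$ in the lower half-plane $\mathbb C^-$, define $P_p(g)=|\operatorname{Im}g|/|g-p|^2$ and
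$$\Psi(g)=\frac1g+\int\frac{x\,d\Lambda(x)}{1-xg},\qquad u_\Lambda=\operatorname{Im}\Psi=P_0-\int P_{1/x}\,d\Lambda(x).$$

**Fact 1 ([13]–[15]):** If $\Lambda_\Sigma\to\Lambda$ weakly, then $\nu_Y$ converges weakly in probability to a probability measure $\nu=\nu_\Lambda$. For $z\in\mathbb C^+$, the Cauchy transform $G(z)=\int(z-y)^{-1}d\nu(y)$ is the unique solution in $\mathbb C^-$ of $\Psi(g)=z$. It extends continuously to $\mathbb R\setminus\{0\}$, where $\nu$ has density $-\operatorname{Im}G/\pi$.

We record some standard consequences. The map $G$ is conformal from $\mathbb C^+$ onto $\{u_\Lambda>0\}$. On that set $|g|^{-2}>c(1+|g|)^{-2}$, so
$$|G|\le\gamma:=1/(\sqrt c-1).$$
Since $\Sigma\succeq\mathbf I$, comparison with white noise shows that $\nu$ is supported in $[y_0,\infty)$, where $y_0=(\sqrt c-1)^2$.

The identity $\Psi(G(z))=z$ also holds for $z\le0$. Letting $z\to-\infty$ gives $\int y\,d\nu=\int x\,d\Lambda$. Define
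$$m=\int\frac{d\nu(y)}y,\qquad s(x)=\frac{mx}{1+mx}.$$
Taking $z=0$ gives
$$\int s\,d\Lambda=1,\qquad\text{and hence}\qquad nm\le1.\tag{2}$$

For $R\ge0$ and $\mu=-G(-R)$,
$$\int\log(R+y)\,d\nu=\int\log(1+\mu x)\,d\Lambda-\log\mu+R\mu-1,$$
because both sides have derivative $\mu$ and their difference vanishes at infinity. Therefore
$$\int\log y\,d\nu=L(\Lambda)-1,\qquad L(\Lambda):=\min_{\mu>0}\Big[\int\log(1+\mu x)\,d\Lambda-\log\mu\Big],\tag{3}$$
and the unique minimizer is $m$.

Finally, let $y$ be a point of positive density and put $\eta_x(y)=1/(1-xG(y))$. The real and imaginary parts of $\Psi(G(y))=y$ show that $\Pi_y(dx)=x|\eta_x(y)|^2\Lambda(dx)/y$ is a probability measure, and that
$$\int x\,d\Pi_y=\frac1{y|G(y)|^2},\qquad\int\frac{d\Pi_y}x=2\operatorname{Re}G(y)+\frac ny.\tag{4}$$
For the last identity, expand $c=\int|1-xG|^2|\eta_x|^2d\Lambda$. In particular, $|G(y)|^2\le1/y$. The kernel $\Pi_y$ is the eigenvector overlap of Ledoit and Péché [16].

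Write $\Lambda_0=c\delta_1$, $\nu_0=\nu_{\Lambda_0}$, and
$$\chi(\nu)=\iint\log|y-y'|\,d\nu\,d\nu+n\int\log y\,d\nu.$$

**Fact 2 ([11, Sec. 5.5]):** If $\Sigma=\kappa\mathbf I$, then $\nu_Y$ satisfies a large deviation principle in the weak topology, with speed $T^2$ and good rate function
$$J_\kappa(\nu)=\kappa^{-1}\!\int y\,d\nu+c\log\kappa-c-\chi(\nu)+\chi(\nu_0).$$

## III. BATCH AND ONE-SHOT CLASSIFICATION

### A. Classification Capacity

**Definition 2:** The batch *classification capacity* [1] is $C_{M,T}(\rho)=\sup I(\Sigma;Y)$, over random $\Sigma\succeq\mathbf I$ with $E\operatorname{tr}\Sigma\le M(1+\rho)$. A *one-shot problem* consists of $I$ equally likely classes satisfying (1). Its rate is $T^{-2}\log I$, and $P_e$ is the error probability of its best classifier.

Both scenarios are governed by
$$F(\Lambda)=\chi(\nu_\Lambda)-\chi(\nu_0)-\int\log x\,d\Lambda=\int(x-1-\log x)\,d\Lambda-J_1(\nu_\Lambda).\tag{5}$$

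### B. Reduction to the Spectrum

**Lemma 1:** The functional $F$ is weakly continuous and strictly concave on $\mathcal M_\rho$, and
$$F(\Lambda)=\frac2\pi\int_{\mathbb C^-}\big[(u_{\Lambda_0}^+)^2-(u_\Lambda^+)^2\big]d^2g+n\big[L(\Lambda)-L(\Lambda_0)\big]-\int\log x\,d\Lambda.\tag{6}$$
Here $u^+=\max\{u,0\}$ and $d^2g$ is area measure.

*Proof:* Weak convergence of $\Lambda$ gives pointwise convergence of $\Psi$. Equicontinuity of Cauchy transforms then gives convergence of $G$, and hence of $\nu$. The measures $\nu$ have uniformly bounded densities and means. This proves continuity of (5).

The integrand in (6) vanishes for $|g|>\gamma$. Its absolute value is at most $2P_0\int P_{1/x}\,d(\Lambda+\Lambda_0)$, which is integrable because
$$\int_{|g|\le\gamma}P_0P_{1/x}\,d^2g\le C(1+\log x).\tag{7}$$
By conformality, for $\tau>0$,
$$\operatorname{area}\{u_\Lambda>\tau\}=\int_{\operatorname{Im}z>\tau}|G'|^2d^2z=\pi\iint\operatorname{Re}\frac{d\nu(y)\,d\nu(y')}{(2\tau+i(y-y'))^2}.$$
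An antiderivative of $2\tau\operatorname{Re}(2\tau+id)^{-2}$ is $\frac12[\log|2\tau+id|+d^2/(4\tau^2+d^2)]$. Thus, as $R\to\infty$,
$$\int_0^R2\tau\operatorname{area}\{u_\Lambda>\tau\}\,d\tau=\frac\pi2\Big[\log2R-1-\iint\log|y-y'|\,d\nu\,d\nu\Big]+o(1).$$
Subtract this from the same identity for $\Lambda_0$. Fubini's theorem and (3) give (6).

The map $\Lambda\mapsto u_\Lambda$ is affine, $u\mapsto(u^+)^2$ is convex, and $L$ is a minimum of affine functions. So $F$ is concave. If $F$ is affine between $\Lambda$ and $\Lambda'$, then $u_\Lambda=u_{\Lambda'}$ on the nonempty open set $\{u_\Lambda>0\}$. These harmonic functions then agree everywhere, and uniqueness of Poisson integrals gives $\Lambda=\Lambda'$. ∎

Let $\Lambda^*$ be the unique maximizer of $F$ on $\mathcal M_\rho$, and put $\mathcal C(c,\rho)=F(\Lambda^*)$. This value is concave and nondecreasing in $\rho$.

**Lemma 2:**

1. Suppose matrices $\Sigma_T$ satisfy (1), have bounded norms, and have spectra tending to $\Lambda$. Draw classes as independent Haar rotations of $\Sigma_T$, at a fixed rate below $F(\Lambda)$. Then $E[P_e]\to0$.
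2. Suppose all class spectra lie in a closed set $\mathcal A\subset\mathcal M_\rho$, and the rate is at least a fixed $r>\max_{\mathcal A}F$. Then $P_e\to1$.
3. $C_{M,T}(\rho)/T^2\to\mathcal C(c,\rho)$.

*Proof:* 1) Let $p_\Sigma$ be the class density, $p$ its Haar average, and $q=p_{\mathbf I}$. The ratio
$$f(Y)=p(Y)/q(Y)=E_\Sigma\big[(\det\Sigma)^{-T}e^{\operatorname{tr}(\mathbf I-\Sigma^{-1})YY^H}\big]$$
depends only on the ordered eigenvalues $\lambda_j$ of $Y^HY/T$. Since $0\preceq\mathbf I-\Sigma^{-1}\preceq\mathbf I$,
$$\log f(Y)\le\log f(Y')+T\sum_j(\lambda_j-\lambda_j')^+.$$

With probability tending to one, $\max_j\lambda_j$ is at most a constant and $\nu_Y$ lies in any prescribed neighborhood $\mathcal V$ of $\nu_\Lambda$. For small $\mathcal V$, the last term is then at most $\epsilon T^2$ whenever $\nu_{Y'}\in\mathcal V$. Integrate over these $Y'$, using $\int fq=1$ and the lower bound in Fact 2. This yields $\log f(Y)\le T^2(J_1(\nu_\Lambda)+2\epsilon)$.

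Also, $T^{-2}\log(p_\Sigma/q)\to\int(x-1-\log x)\,d\Lambda$ in probability. So the information density exceeds $T^2(F(\Lambda)-3\epsilon)$ with probability tending to one. Shannon's bound [17],
$$E[P_e]\le\Pr\{\log(p_\Sigma/p)\le\log I+\epsilon T^2\}+e^{-\epsilon T^2},$$
proves the claim.

2) Cover $\mathcal A$ by finitely many compact subsets $\mathcal A_j$ on which $j\epsilon\le\int\log x\,d\Lambda\le(j+1)\epsilon$. Let $E_j$ be the set of $Y$ such that $\|Y\|_F^2\le2c(1+\rho)T^2$ and $\nu_Y$ is within Lévy distance $\delta$ of $\{\nu_\Lambda:\Lambda\in\mathcal A_j\}$.

On $E_j$ we have $p_{\kappa\mathbf I}\ge(\pi\kappa)^{-MT}e^{-2c(1+\rho)T^2/\kappa}$. Choose $\kappa$ large and then $\delta$ small. The upper bound in Fact 2 gives, for large $T$,
$$\operatorname{vol}(E_j)\le(\pi e)^{MT}\exp\{T^2(\max\nolimits_{\mathcal A}F+j\epsilon+2\epsilon)\}.\tag{8}$$

Uniformly over classes with spectrum in $\mathcal A_j$, with probability tending to one,
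$$Y\in E_j,\qquad p_\Sigma(Y)\le(\pi e)^{-MT}e^{-T^2(j-1)\epsilon}.$$
This follows from Chebyshev's inequality, Fact 1, and compactness of $\mathcal A_j$. Decision regions are disjoint, so
$$1-P_e\le o(1)+I^{-1}\sum_j e^{T^2(\max_{\mathcal A}F+3\epsilon)},$$
which tends to zero for small $\epsilon$.

3) The lower bound follows from part 1, Fano's inequality, and truncation of $\Lambda^*$.

For the upper bound, fix a large $\bar\rho$ and define a finite-valued function $B$ of $\Sigma$. If $\operatorname{tr}\Sigma/M-1\le\bar\rho$, it records this quantity rounded up to a multiple $\rho'$ of $\epsilon$, together with the index $j$ above. Otherwise it records an overflow.

Condition on a non-overflow value, and use $E_j$ for $\mathcal A=\mathcal M_{\rho'}$. With $\alpha=\Pr\{Y\notin E_j\}\to0$,
$$h(Y)\le\log2+(1-\alpha)\log\operatorname{vol}(E_j)+\alpha MT\log\frac{\pi e(1+\rho')}\alpha.$$
By (8), the conditional mutual information is at most $T^2(\mathcal C(c,\rho')+3\epsilon)$ for large $T$. Overflow has probability $\alpha'\le\rho/\bar\rho$ and contributes at most $\alpha'MT\log(1+\rho/\alpha')$. The entropy of $B$ is bounded. Apply Jensen's inequality, then let $\epsilon\to0$ and $\bar\rho\to\infty$. ∎

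## IV. THE EASIEST CLASSES

### A. The Marginal Value of an Eigenvalue

Fix $\Lambda\in\mathcal M_\rho$. For $x\ge0$, define
$$A(x)=\int\log|1-xG(y)|^2\,d\nu(y),\qquad V(x)=A(x)+n\log(1+mx).$$
The function $G/(1-xG)$ maps $\mathbb C^+$ to $\mathbb C^-$ and behaves as $1/z$ along the imaginary axis. It is therefore the Cauchy transform of a probability measure $\sigma_x$. The absolutely continuous part of $\sigma_x$ is $|\eta_x|^2\nu$, so
$$\int|\eta_x|^2d\nu\le1.\tag{9}$$
Statements about second derivatives below hold almost everywhere.

**Lemma 3:**

1. $A(x)=\frac4\pi\int_{\mathbb C^-}u_\Lambda^+P_{1/x}\,d^2g$ for $x>0$.
2. $A'$ is Lipschitz, $A(0)=A'(0)=0$, and
$$0\le xA'\le4,\qquad-2xA'\le x^2A''\le1.\tag{10}$$
In particular, $x^2A'(x)$ is nondecreasing.
3. If $\nu([0,R])\ge\alpha>\epsilon>0$, then $A(x)\ge2(\alpha-\epsilon)\log x-C(R,\epsilon)$ for $x\ge1$.

*Proof:* 1) Put $f=\log|1-xG|^2$ and $v=-\operatorname{Im}G$. Both are harmonic on $\mathbb C^+$, and $\Delta(fv)=4|G'|^2P_{1/x}(G)$. Let $\Gamma(\tau)=\int(fv)(y+i\tau)\,dy$. At positive heights, $f$ and its derivatives are bounded, while $v$ and its derivatives are integrable in $y$. Hence $\Gamma''=\int\Delta(fv)\,dy\ge0$. Since $\Gamma(\infty)=0$,
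$$\Gamma(0+)=\int_0^\infty\tau\Gamma''(\tau)\,d\tau=4\int u_\Lambda^+P_{1/x}\,d^2g.$$
As $\tau\to0$, $v$ converges in $L^1$, and $f$ converges wherever the limit of $v$ is positive. Moreover, $\int f^2v\,dy$ stays bounded, because $\int v|1-xG|^{-2}dy=\pi$. Truncating $f$ now shows that $\Gamma(0+)=\pi A(x)$.

2) The second $x$-derivative of the integrand of $A$ has absolute value at most $2\gamma^2|\eta_x|^2$. By (9) and Fubini's theorem, $A'$ is Lipschitz and, with $\eta=\eta_x$,
$$xA'=2\int(1-\operatorname{Re}\eta)\,d\nu,\qquad x^2A''=-2\int\operatorname{Re}\big[(\eta-1)^2\big]d\nu.\tag{11}$$
Antisymmetry of the Hilbert transform gives $A'(0)=-2\int\operatorname{Re}G\,d\nu=0$. By (9), $\int|\eta-1|^2d\nu\le xA'\le4$. This proves all of (10) except its last inequality. That one follows from (9) and
$$-2\operatorname{Re}\big[(\eta-1)^2\big]=2|\eta|^2-1-(2\operatorname{Re}\eta-1)^2.$$

3) Let $E\subset[0,R]$ be the set where the density is at least $\epsilon/R$. Then $\nu(E)\ge\alpha-\epsilon$, and $|1-xG|\ge\pi\epsilon x/R$ on $E$. Off $E$, use $\log|1-xG|^2\ge-|\eta_x|^2$ and (9). ∎

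**Lemma 4:** Take $\Lambda=\Lambda^*$. There is a $\beta$ with $0<\beta\le\rho^{-1}\log(1+\rho)$ such that every point of $\operatorname{supp}\Lambda^*$ maximizes
$$W(x)=V(x)-\log x-\beta x$$
on $[1,\infty)$. Moreover, $\int x\,d\Lambda^*=c(1+\rho)$ and $1\in\operatorname{supp}\Lambda^*$.

*Proof:* Differentiate (6), using (7) for domination. By Lemma 3, the derivative of $F$ toward $\Lambda'$ is $\int(V-\log x)\,d(\Lambda'-\Lambda^*)$. So $\Lambda^*$ maximizes this linear functional on $\mathcal M_\rho$. The power constraint is strictly feasible, and therefore has a Lagrange multiplier $\beta\ge0$. This gives the maximizing property.

By part 3 of Lemma 3, with $\alpha$ near one, $V(x)-\log x\to\infty$. Hence $\beta>0$ and the constraint is tight. Concavity gives $0=F(\Lambda_0)\le F(\Lambda^*)-\beta c\rho$. The Gaussian entropy bound and Lemma 2 give $F(\Lambda^*)\le c\log(1+\rho)$, which bounds $\beta$.

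Finally, (5) is invariant under dilations of $\Lambda$. If the support avoided $1$, contracting it would give a second maximizer. ∎

### B. Curvature Bounds

**Lemma 5:** Form $\Psi$ from any finite measure on $[1,\infty)$ of mass $1+n'$, where $n'\ne0$. If $g\in\mathbb C^-$, $z=\Psi(g)\in\mathbb C^+$, and $\Psi'(g)\neq0$, then
$$2\operatorname{Re}\big[z^2/\Psi'(g)\big]\le n'.$$

*Proof:* Let $\mu$ be the image of the measure under $x\mapsto1/x$, minus $\delta_0$. The quadratic form $Q(\phi)=\int\phi^2d\mu$ on real functions has only one negative term. So it has no negative definite plane.

For $e(p)=1/(p-g)$,
$$\int d\mu=n',\quad\int e\,d\mu=z,\quad\int e^2d\mu=\Psi'(g),\quad\int|e|^2d\mu=\frac{\operatorname{Im}z}{\operatorname{Im}g}<0.$$
Put $f=e-z/n'$. Then $\int f\,d\mu=0$ and $\int|f|^2d\mu<-|z|^2/n'$. For $|\alpha|=1$,
$$2Q(\operatorname{Re}\alpha f)=\int|f|^2d\mu+\operatorname{Re}\big[\alpha^2(\Psi'-z^2/n')\big].$$

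If $n'>0$, this cannot be negative for every $\alpha$, so $|n'\Psi'/z^2-1|\ge1$. If $n'<0$, then $Q(1)<0$, so $Q$ is nonnegative on functions of zero integral. Thus $|n'\Psi'/z^2-1|\le1$. In both cases, squaring and dividing by $n'$ gives the claim. ∎

**Lemma 6:** For every $\Lambda\in\mathcal M_\rho$, $V$ is concave on $[0,\infty)$. Moreover, with $\tilde c=\int s^2d\Lambda<1$,
$$x^2A''(x)\le\frac8{mx}-(1-\tilde c).\tag{12}$$

*Proof:* We use Krein's spectral shift representation [18, Ch. 11]:
$$\log(1-xG(z))=\int_{y_0}^\infty\frac{\xi_x(y)}{y-z}\,dy,\qquad0\le\xi_x\le1,\qquad\int\xi_x\,dy=x.$$
Suppose first that $\nu$ is replaced by a finitely supported measure on $[y_0,\infty)$. Realize it as the spectral measure of a matrix $S$ at a unit vector $e$. Then
$$\int_{y_0}^R\xi_x\,dy=\operatorname{tr}\big[\min(S+xee^H,R)-\min(S,R)\big].$$
This is concave in $x$, since the trace of a concave function is concave. Weak approximation of $\nu$ gives weak-* convergence of $\xi_x$, so the conclusion holds for $\nu$ itself. Taking mixtures over $R$, we conclude that
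$$x\mapsto\int\psi\,\xi_x\,dy\ \text{ is concave for bounded nonincreasing }\psi\text{ on }[y_0,\infty).\tag{13}$$

Lemma 5 gives $2\operatorname{Re}(z^2G')\le n$ on $\mathbb C^+$. Passing to the boundary in distributions shows that $\psi(y)=2\operatorname{Re}G(y)+n/y$ is nonincreasing for $y>0$. Antisymmetry of the Hilbert transform on $L^2$ gives $\int2\operatorname{Re}G\,\xi_x\,dy=A(x)$. Also, $\int\xi_x\,dy/y=\log(1+mx)$. Thus (13) proves that $V$ is concave.

For (12), define $\tilde G$ by $1/\tilde G=1/G+1/m$. Subtracting $\Psi(-m)=0$ from $\Psi(G)=z$ gives
$$z=\frac1{\tilde G}+\int\frac{x+1/m}{1-(x+1/m)\tilde G}\,s(x)^2\,d\Lambda(x).$$
This is the same equation for a measure of mass $\tilde c$. By Lemma 5, $2\operatorname{Re}\tilde G(y)+(\tilde c-1)/y$ is nonincreasing for $y>0$.

The function $\tilde G$ has a pole of residue $1-\tilde c$ at zero. It is bounded outside any neighborhood of zero, since $G(z)\to-m$ forces $z\to0$. Hence it is the Cauchy transform of $(1-\tilde c)\delta_0+\tilde\nu$, where $\tilde\nu=|1+G/m|^{-2}\nu$ has bounded density and mass $\tilde c$. Applying (13) again shows that
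$$\int\log|1-xG|^2d\tilde\nu+(1-\tilde c)\log(1+mx)\tag{14}$$
is concave.

Fix $x$, and write $s=s(x)$, $\eta=\eta_x$, $\zeta=\eta-(1-s)$, and $q=|\eta/\zeta|^2$. Then $d\tilde\nu=s^2q\,d\nu$. Concavity of (14) says that $-2\int\operatorname{Re}[(\eta-1)^2]q\,d\nu\le1-\tilde c$. Expanding $\eta-1=\zeta-s$ turns this into
$$2\int|\eta|^2d\nu-2\tilde c+4\int(1-\operatorname{Re}\eta)\,q\operatorname{Re}\zeta\,d\nu\le1-\tilde c.$$
Similarly, (11) reads
$$x^2A''=2\int|\eta|^2d\nu-2+4\int(1-\operatorname{Re}\eta)\operatorname{Re}\eta\,d\nu.$$
Now $|\operatorname{Re}\eta-q\operatorname{Re}\zeta|\le|\eta|^2|1/\eta-1/\zeta|=(1-s)\sqrt q$. Subtract the two displays and apply Cauchy–Schwarz, using $\|1-\eta\|_{L^2(\nu)}\le2$ and $\int q\,d\nu\le s^{-2}$. We obtain $x^2A''\le\tilde c-1+8(1-s)/s$, which is (12). ∎

The next lemma says that an eigenvalue worth using must be large. Define
$$\ell(a)=\frac{a\log a}{a-1}-1,\qquad\varphi(t)=\log(1+t)-\frac t{1+t}+\frac t2-\log\Big(1+\frac t2\Big).$$
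The function $\ell$ is increasing and concave, since $\ell(a)+1=\int_0^1a\,(1-\theta+\theta a)^{-1}d\theta$. The function $\varphi$ is increasing, convex on $[0,1]$, and at most $5t^2/8$.

In the variable $s=t/(1+t)$,
$$\varphi=\sum_{j\ge2}\Big[\frac{s^j}j+\Big(1-\frac1j\Big)\Big(\frac s{2-s}\Big)^j\Big],$$
so $\varphi/s^2$ increases with $s$.

**Lemma 7:** Every $a>1$ in $\operatorname{supp}\Lambda^*$ satisfies $a\ge\sqrt{n/3}$ and
$$\ell(a)\le V(a)-aV'(a)\le n\varphi(ma).\tag{15}$$

*Proof:* Concavity gives $V'\le V'(0)=nm$, that is,
$$A'(x)\le nm\,s(x).\tag{16}$$
Also,
$$x^2W''=x^2A''-ns^2+1.\tag{17}$$
By (2), (10), and (16), this is at least $1-3x^2/n$. So $W$ has no interior maximum below $\sqrt{n/3}$.

The conditions $W'(a)=0$ and $W(a)\ge W(1)$ give
$$V(a)-V(1)-(a-1)V'(a)\ge\log a-1+1/a.$$
Concavity and $V(0)=0$ give $V(1)\ge V(a)/a$. Together these prove the first inequality in (15).

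Since $x^2A'$ is nondecreasing,
$$A(a)-A(a/2)\le a^2A'(a)\int_{a/2}^a x^{-2}dx=aA'(a).$$
Thus $A(a)-aA'(a)\le A(a/2)$. By (16), this is at most $n[t/2-\log(1+t/2)]$ with $t=ma$. Adding the contribution of $n\log(1+mx)$ proves the second inequality. ∎

### C. Optimality of the Grassmann Manifold

**Theorem 1:** For each $c\ge2$ there is a finite $\rho_1(c)$ with the following property. Suppose that

(i) $c\ge33$ and $\rho>0$; or

(ii) $c\ge9$ and $\rho\ge27$; or

(iii) $c\ge2$ and $\rho\ge\rho_1(c)$.

Then $\Lambda^*=(c-k)\delta_1+k\delta_{1+c\rho/k}$ for a unique $k\in(0,c)$. Consequently,
$$\lim\frac{C_{M,T}(\rho)}{T^2}=\max_{0<k<c}F\big((c-k)\delta_1+k\delta_{1+c\rho/k}\big).\tag{18}$$
Uniformly random equal-power subspaces of dimension $\lfloor kM/c\rfloor$ achieve every smaller rate in one shot.

Conversely, consider any one-shot problems with $P_e\to0$ and rates tending to (18). For every weak neighborhood of $\Lambda^*$, the fraction of classes whose spectra lie outside it tends to zero.

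*Proof:* By Lemma 4, the support of $\Lambda^*$ contains $1$ and at least one point $a>1$. It suffices to show that $W$ is strictly concave on $[a,\infty)$ for every such $a$. No larger point can then maximize $W$, so there is only one such $a$.

Write $t=ma$ and $s=s(a)$. By (10) and (17), the required concavity holds if
$$ns^2>2.\tag{19}$$

*Case (i).* Here $n\ge32$, so $a>3$ by Lemma 7. Put
$$s_n=\sqrt{2/n}\le\tfrac14,\qquad t_n=\frac{s_n}{1-s_n},\qquad a_n=nt_n=\frac2{s_n(1-s_n)}\ge\frac{32}3.$$
Monotonicity of $\varphi/s^2$ gives
$$n\varphi(t_n)\le32\Big(\log\frac87-\frac1{12}\Big)<1.61<\frac{32}{29}\log\frac{32}3-1\le\ell(a_n).\tag{20}$$
The two numerical expressions equal $1.6063\ldots$ and $1.6119\ldots$, respectively.

Suppose (19) fails, so that $t\le t_n$. If $a\ge a_n$, then (20) contradicts (15).

Otherwise $3<a<a_n$. The function $\ell(x)-n\varphi(x/n)$ is concave on $[3,a_n]$ and positive at $a_n$. It is also positive at $3$, because $\ell(3)>0.64$ and $n\varphi(3/n)<0.18$. Since $t\le a/n$ by (2), this again contradicts (15).

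*Case (ii).* Here $n\ge8$, so $a>1.6$. Suppose (19) fails. Then $s\le1/2$, and (15) gives
$$\ell(a)\le4\varphi(1)\,ns^2\le1.151\,ns^2.$$
As $\ell(24)>2.316$, it follows that $a<24$ and $ns\ge2.63\sqrt{\ell(a)}$.

The concave function $2.63\sqrt{\ell(x)}-1-x/8$ is positive at $1.6$ and at $24$. Using $W'(a)=0$ and $A'\ge0$, we get
$$\beta a=aV'(a)-1\ge ns-1>a/8.$$
But Lemma 4 gives $\beta\le(\log28)/27<1/8$. So (19) holds.

*Case (iii).* Fix $c\ge2$ and let $\rho\to\infty$. Then $\beta\to0$. For every $c>1$, Lemmas 4 and 6 also give
$$\max W=W(1)\le nm\le1.\tag{21}$$

We first show that all support points above $1$ tend to infinity. Otherwise some such $a$ stays bounded along a subsequence. Then $nm\ge V'(a)\ge1/a$, so $m\ge m_0>0$. Since $m\le\nu([0,R])/y_0+1/R$, a fixed interval carries $\nu$-mass at least some $\alpha>0$. Lemma 3 and $n\ge1$ now give
$$W(x)\ge\alpha\log x-C+\log m_0-\beta x.$$
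For a large fixed $x$, this contradicts (21).

Now let $a$ be the smallest support point above $1$. By (15), $\ell(a)\le V(a)\le nt$, so $t\to\infty$. For $x\ge a$, (12) and (17) give
$$x^2W''(x)\le1-ns^2+8/t-(1-\tilde c).\tag{22}$$
If $c>2$, this is eventually negative, as required.

It remains to treat $c=2$, where $m\le1$. By (2), eventually $\Lambda^*(\{1\})\ge2-1/s\ge1/2$. Hence
$$1-\tilde c=\int s(x)(1-s(x))\,d\Lambda^*\ge m/8.$$
The right side of (22) is therefore at most $10/(ma)-m/8$. It suffices to prove that $m^2a\to\infty$.

At points $y\ge16$ of positive density, $|G|\le1/4$, and so $\Pi_y(\{1\})\le2/9$. Then (4) gives $|G(y)|^2\le2/(ay)$. These points contribute at most
$$2\int_{y\ge16}\log\big(1+\sqrt{2a/y}\big)\,d\nu$$
to $A(a)$. This is bounded by an absolute constant. Indeed, the integrand is bounded for $y>a$, and for $16\le y\le a$ the density is at most $\pi^{-1}\sqrt{2/(ay)}$.

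Since $\nu([0,16])\le16m$, inequality (15) yields
$$\log a-1\le V(a)\le\log(1+ma)+32m\log(1+\gamma a)+C.$$
For large $a$, this is impossible if $m\le a^{-1/3}$. Thus $m^2a>a^{1/3}\to\infty$.

This proves the form of $\Lambda^*$ in all three cases. Equation (18) and achievability follow from Lemma 2.

For the last assertion, suppose that a fixed positive fraction of the classes lies outside an open neighborhood of $\Lambda^*$, along a subsequence. These classes form problems with the same limiting rate and vanishing error probability. By Lemma 1, the maximum of $F$ outside the neighborhood is strictly below $F(\Lambda^*)$. This contradicts part 2 of Lemma 2. ∎

**Remark 1:** In cases (i) and (ii), (2) and (19) give $k<\sqrt{n/2}$ and $a>2+\sqrt{2n}$. The optimal subspace dimension is thus asymptotically below $\sqrt{T(M-T)/2}$. In case (i), the eigenvalue $a$ stays above $2+\sqrt{2n}$ however small $\rho$ is. At low SNR, the best classes therefore concentrate their energy in few dimensions.

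**Remark 2:** The optimal spectrum in case (i) remains Grassmannian under a rank constraint $\Lambda((1,\infty))\le k_0$, where $0<k_0<c$. This corresponds to limiting the number of transmit antennas. The constraint is closed and convex, and its multiplier only adds a nonnegative constant to $W$ at $x=1$. Every support point above $1$ still maximizes $W$, which is all that Lemma 7 and the proof of case (i) require.

### D. Sharpness of the Ratio Two

**Theorem 2:** If $1<c<2$, then for all sufficiently large $\rho$ the supremum of $F$ over Grassmannian spectra in $\mathcal M_\rho$ is strictly below $\mathcal C(c,\rho)$.

*Proof:* Grassmannian spectra form a closed subset of $\mathcal M_\rho$. So it suffices to exclude $\Lambda^*=(c-k)\delta_1+k\delta_a$ along a sequence $\rho\to\infty$. Along such a sequence $k(a-1)=c\rho$, and hence $a\to\infty$.

We first claim that $\liminf k\ge c/2$. Suppose instead that $k\le k_1<c/2$ along a subsequence. By (2), $cm\ge1-k_1>0$. The equation $\Psi(G(-R))=-R$ gives
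$$\int\frac R{R+y}\,d\nu\ge1-k_1-\frac cR,\qquad\text{so}\qquad\nu([0,R^2])\ge1-k_1-\frac{c+1}R.$$
Also, $\beta a=aV'(a)-1\le n+3$ by (10). Part 3 of Lemma 3 now gives, for every $\epsilon>0$,
$$W(a)\ge(c-2k_1-\epsilon)\log a-C_\epsilon.$$
This contradicts (21). We may therefore assume that $k\ge1/2$ and $c-k\le\theta$ for a fixed $\theta<1$.

The inequality $u_{\Lambda^*}(G)>0$ implies $|1/G-a|>a\sqrt k$ on $\mathbb C^+$. So $|1/G-x|\ge a/5$ for $a\le x\le3a/2$. For these $x$, the Cauchy transform of $\sigma_x$ is bounded. Thus $\sigma_x=|\eta_x|^2\nu$, and $\int d\sigma_x/y=s(x)/x$. Equations (11) and (4) give
$$V'(x)=\int\Big(2\operatorname{Re}G+\frac ny\Big)d\sigma_x=\frac1a+\Big(1-\frac1a\Big)\int\Pi_y(\{1\})\,d\sigma_x(y),$$
where $\Pi_y(\{1\})=(c-k)/(y|1-G(y)|^2)$.

By (4), $|G|^{-1}\le\sqrt{ay}$ wherever the density is positive. The density of $\sigma_x$ is therefore at most $25\sqrt{ay}/(\pi a^2)$. For fixed $R$, this gives $\sigma_x([0,R])=O(a^{-3/2})$. At points $y>R$ of positive density, $|1-G|^{-2}=1+O(R^{-1/2})$. Let $a\to\infty$ and then $R\to\infty$. Uniformly on $[a,3a/2]$,
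$$aV'(x)=1+(c-k)\,s(x)\,a/x+o(1).$$

Since $W'(a)=0$ and $s(a)\le s(x)\le1$,
$$aW'(x)\ge(1-\theta)(1-a/x)+o(1).$$
Integration gives $W(3a/2)>W(a)$ for large $\rho$, contradicting Lemma 4. ∎

**Remark 3:** The threshold $M=2T$ agrees with the condition $M\ge N+T$ of [5], [6], taken at $N=\min\{T,M/2\}$. Those results fix the dimensions and let the SNR tend to infinity. Theorems 1 and 2 fix the SNR, let the dimensions grow, and optimize over all ranks.

## V. CONCLUSION

We have identified the easiest zero-mean Gaussian classes at every SNR, in the high-dimensional limit with at least $33$ times as many measurements as samples. They are equal-power subspaces, and their spectrum is the only one that attains the normalized capacity. Among ratios $c>1$, the same conclusion holds at all sufficiently large SNRs if and only if $c\ge2$.

We have not settled $2\le c<33$ below the SNR thresholds of Theorem 1. The constant $33$ comes from the estimate (20), and we conjecture that it can be replaced by $2$. The optimal spectrum in the regime of Theorem 2 also remains to be found.
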